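# A Distribution-Free Throughput Law for Staffing a Shared-Processor Call Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies an inbound call center whose teams of specialized agents share an information system that slows down as more agents use it. Arrivals are Poisson, each team has its own trunks, and answered calls are completed. Service requirements have arbitrary distributions with finite means. Reneging and the order of service are also arbitrary, provided they use neither future arrivals nor the requirement of an unanswered call. Suppose that the total processing rate does not fall as more agents become busy. It is shown that long-run throughputs, measured in work, then follow from a single equation in the mean loads, with total relative error at most $8/\sqrt{s}$, where $s$ is a harmonic mean of the team sizes. The bound holds for any number of call types and any load. Its order cannot be improved, and the condition on the processing rate cannot be dropped. For an overloaded center with pure processor sharing, outside a boundary case, the analysis also gives an explicit staffing rule with a square-root optimality gap.

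## 1 Introduction

The agents of a modern call center spend much of each call waiting for computers. When the departments of a bank use the same account system, a hiring decision in one of them changes handling times in all the others. A manager who staffs such a center therefore needs to know how the shared system will divide its capacity among the call types.

Akşin and Harker (1996) posed this staffing problem. Their model has several teams of agents, a shared processor, and callers who may be blocked or may renege. They identified the case with several call types and reneging as the one that matters in practice, and offered heuristics for it. They also observed that the number of agents in a team acts as a priority on the processor. Service requirements and patience are exponential in their model. A manager usually knows the mean workloads, but knows much less about their distributions or about how callers behave on hold.

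The present study shows that, for large teams, the mean workloads suffice. Let team $k$ have $S_k$ agents and offered load $\rho_k$, and let each agent work at speed $\phi(B)$ when $B$ agents are busy. Solve

$$\theta\,\phi(\theta)=\sum_k \min\{\rho_k,\;S_k\,\phi(\theta)\}.$$

The $k$th term on the right is then the rate at which team $k$ completes work, up to a total relative error of $8/\sqrt s$. Here $s$ is at least the size of the smallest team. This is Proposition 2, the main result. It assumes Poisson arrivals, dedicated trunks and uninterrupted service. It also assumes that reneging and the order of service do not depend on the requirements of unanswered calls, and that $\phi(x)$ is nonincreasing while $x\phi(x)$ is nondecreasing. No moment beyond the mean is needed, and there is no assumption on hazard rates, time scales or the existence of a steady state.

Section 2 reviews the literature and Section 3 describes the model. Section 4 develops two comparisons that control the speed of the processor and the use made of it. Section 5 presents the throughput law and shows that neither its order of accuracy nor its condition on $x\phi(x)$ can be improved. Section 6 sharpens the law for pure processor sharing and derives a staffing rule. The paper ends with open questions. All proofs are in the Appendix.

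## 2 Literature Review

The closest work is that of Akşin and Harker (1996, 2001, 2003). De Waal and Van Dijk (1991) study monotonicity in a two-class version of the loss model, and Gans et al. (2003) survey call center models more broadly. When no caller waits, the system has a product form and is insensitive to the service distributions (Cohen 1979). This exact insensitivity is lost once callers can be put on hold.

General distributions have mostly been treated through limit theorems. Whitt (2006) and Kang and Ramanan (2010) develop fluid models of many-server queues with reneging, in which agents work at constant speed. Passing from these models to long-run behavior is delicate, and Atar et al. (2021) do so under further conditions on the service distribution. Zhang et al. (2011) obtain diffusion limits for a single-class limited processor sharing queue. Loeser (2026) gives fluid and diffusion approximations for a multi-class processor sharing queue with reneging.

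Another line of study seeks error bounds. Goldberg (2013), Goldberg and Li (2017) and Hong (2025) bound congestion in a stable queue with one team and constant speed, under conditions on service times that go beyond a finite mean. Ying (2026) bounds the steady-state error of heterogeneous Markovian mean-field models under stability and regularity conditions. None of these results covers several teams with a common, endogenous speed and general distributions.

Several earlier ideas are used below. The allocation in the throughput law has the same form as the rates of generalized processor sharing (Parekh and Gallager 1993), although here no scheduler imposes it. The infinite-server queue is a standard benchmark for staffing (Jennings et al. 1996). The comparison with a loss system adapts the coupling of Sonderman (1979), which also underlies the type of insensitive bound given by Van Dijk et al. (1988). Dong et al. (2015) show that load-dependent slowdown can create two operating regimes, which is the mechanism behind Proposition 3(b).

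## 3 Model Overview

### 3.1 The Performance Model

There are $K$ call classes. Class $k$ calls arrive in a Poisson process of rate $\lambda_k>0$. Their service requirements are positive, independent and identically distributed, with finite mean $1/\mu_k$. All arrival processes and requirements are mutually independent. Write $\rho_k=\lambda_k/\mu_k$. The center starts empty.

Team $k$ has $S_k\ge1$ interchangeable agents. Of the $N_k$ class $k$ calls present, $b_k=\min(N_k,S_k)$ are in service and the rest are on hold. The total number of busy agents is $B=\sum_k b_k$. Each call in service receives work at rate $\phi(B)$. A call leaves when its requirement has been met, unless it is blocked or reneges earlier. No decision depends on future arrivals.

The speed $\phi:[0,\infty)\to(0,\infty)$ is continuous, and

$$\phi(x)\ \text{is nonincreasing},\qquad x\phi(x)\ \text{is nondecreasing}. \tag{1}$$

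The second condition says that the processor does not thrash. The model of Akşin and Harker has $\phi(x)=1/\max(x,1)$, which will be called *pure processor sharing*. Constant speed satisfies (1), as do $\min(1,I/x)$ and $1/(1+x/I)$ for $I>0$.

The results on throughput use three further assumptions.

- **(A1)** A call that finds a free agent in its team is answered at once. This holds when team $k$ has its own $T_k\ge S_k$ trunks, where $T_k=\infty$ is allowed.
- **(A2)** An answered call keeps its agent until it is completed.
- **(A3)** Blocking, reneging and the order of service may be random and may depend on the history of the center. They do not depend on the requirement of any call that has not been answered.

These assumptions cover the loss system, the system with exponential reneges, independent patience times of any distribution, and callers who never leave.

For a vector $x$ and a set $U$ of classes, write $x(U)=\sum_{k\in U}x_k$. For a process $f$, write $\langle f\rangle_t=t^{-1}\int_0^t f(u)\,du$. Let $TH_k(t)$ be the number of class $k$ calls completed by time $t$, divided by $t$. Let

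$$X_k(t)=\langle b_k\,\phi(B)\rangle_t$$

be the average rate at which work is delivered to class $k$.

### 3.2 The Staffing Model

A completed class $k$ call earns $v_k>0$, and a class $k$ agent costs $C_k>0$ per unit time. The staffing problem is to choose $\mathbf S$ to maximize

$$\Pi(\mathbf S)=\liminf_{t\to\infty}\sum_k v_k\,E[TH_k(t)]-\sum_k C_kS_k .$$

A class that is given no agents is removed from the model. The revenue per unit of class $k$ work is $w_k=v_k\mu_k$.

## 4 Properties of the Shared Processor

The difficulty in the model is a feedback loop. A slow processor keeps agents busy, and busy agents slow the processor. The first lemma controls this loop by comparing the center with an infinite-server system that runs at a trial speed $r$.

**Lemma 1** *Let $r>0$ and let $U$ be a set of classes. Let $Z_k$, $k\in U$, be independent Poisson variables with means $\rho_k/r$. For real numbers $c_0$ and $c_k\le S_k$, define*

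$$F(x)=\max\Big\{\sum_{k\in U}(x_k-c_k)^+,\ \ x(U)-c_0\Big\}.$$

*Then, for every $t>0$,*

$$E\big\langle F(b)-B\,(1-\phi(B)/r)^+\big\rangle_t\le\sum_{k\in U}E(Z_k-c_k)^++E(Z(U)-c_0)^+ .$$

The counting argument behind this lemma is elementary, and no novelty is claimed for it at constant speed. Its role here comes from the following consequence of (1). If $r=\phi(\theta)$, then

$$B\,(1-\phi(B)/r)^+\le(B-\theta)^+ . \tag{2}$$

Thus the delay created by excess occupancy never exceeds the excess itself, and $F$ can be chosen to absorb it. One obtains a guarantee for the classes in $U$ that holds however badly the other teams are overloaded.

**Proposition 1** *(Protection) Assume (1). Let $\theta>0$, $r=\phi(\theta)$ and $m\le\theta-S(U^c)$. Let $\mathcal E$ be the event that $b(U)\ge m$ or that some team in $U$ has no free agent. For all $\delta>0$ and $t>0$, with $Z_k$ as in Lemma 1,*

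$$E\langle 1_{\mathcal E}\rangle_t\le\frac1\delta\Big[\sum_{k\in U}E(Z_k-S_k+\delta)^++E(Z(U)-m+\delta)^+\Big].$$

Assumptions (A1)–(A3) are not needed here. Outside $\mathcal E$, no call of a class in $U$ is on hold, fewer than $m$ such calls are present, and the speed is at least $r$. The guarantee therefore also covers trunk blocking when these classes share a pool of at least $m$ trunks among themselves.

The second comparison shows that a team makes good use of whatever speed it receives. Let

$$\mathrm{Erl}(c,a)=\frac{a^c/c!}{\sum_{i=0}^c a^i/i!},\qquad \ell(c,a)=a\,(1-\mathrm{Erl}(c,a))$$

be the Erlang loss probability and the carried load.

**Lemma 2** *Assume (1) and (A1)–(A3). As $t\to\infty$, the following hold for each class $k$.*

*(a) $TH_k(t)/\mu_k-X_k(t)\to0$ almost surely and in mean.*

*(b) For each integer $1\le c\le S_k$ and each $r>0$, almost surely,*

$$\langle\min(b_k,c)\,\phi(B)\rangle_t\ \ge\ \ell(c,\rho_k/r)\,\langle\min(r,\phi(B))\rangle_t-o(1).$$

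The speed process in part (b) depends on the team's own arrivals and requirements. No independence between them is assumed.

## 5 Properties of Throughput

Define $Y(r)=\sum_k\min(\rho_k,rS_k)$, and let $\theta^*$ solve

$$\theta^*\phi(\theta^*)=Y(\phi(\theta^*)). \tag{3}$$

A solution exists in $(0,\sum_kS_k]$ by continuity. Set

$$r^*=\phi(\theta^*),\qquad y_k^*=\min(\rho_k,r^*S_k),\qquad Y^*=\sum_ky_k^*=r^*\theta^* .$$

The left side of (3) is nondecreasing in $\theta^*$, and every term on the right is nonincreasing. Hence $y^*$ is the same for all solutions, and it can be found by bisection. Define the *effective team size* $s$ by

$$\frac1s=\sum_k\frac{y_k^*}{Y^*}\cdot\frac1{S_k}. \tag{4}$$

Then $s\ge\min_kS_k$ and $s\ge\theta^*/K$.

**Proposition 2** *(Throughput Law) Assume (1) and (A1)–(A3). For any number of classes, any loads, any staffing vector and any requirement distributions with finite means,*

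$$\limsup_{t\to\infty}\ E\sum_{k=1}^K\Big|\frac{TH_k(t)}{\mu_k}-y_k^*\Big|\ \le\ \frac{8\,Y^*}{\sqrt s}.$$

A team therefore either carries nearly all of its load or receives capacity in proportion to its size. This is the precise sense in which agents act as priorities. Profit equals $\sum_k(w_ky_k^*-C_kS_k)$ to within $8Y^*\max_kw_k/\sqrt s$.

The law also identifies the speed at which the center should be decomposed. Algorithm 4.1 of Akşin and Harker (1996) uses the speed $1/\sum_kS_k$. Equation (3) replaces $\sum_kS_k$ by $\theta^*$, and the two agree only when every team is saturated.

Revenue need not increase with staffing. Take pure processor sharing with $\rho_1=\rho_2=1$ and $w_1>w_2$. As $n$ grows, the revenue from $\mathbf S=(n,n)$ tends to $(w_1+w_2)/2$. The revenue from $(n,2n)$ tends to the smaller value $(w_1+2w_2)/3$. The monotonicity asserted for the loss case in Proposition 2 of Akşin and Harker (1996) thus cannot hold for arbitrary weights. It is not used here.

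The next result shows that no formula which ignores caller behavior can have a better order of accuracy, or can do without the second condition in (1). Requirements are exponential in both examples.

**Proposition 3** *(Sharpness)*

*(a) Take pure processor sharing with $K=2$, $S_1=S_2=s$ and $\rho_1=1/2$, and with no waiting room for class 2. If class 1 callers wait indefinitely, the long-run value of $TH_1/\mu_1$ is $1/2$. If class 1 has no waiting room, this value is at most $1/2-1/(5\sqrt s)$ for all large $\rho_2$.*

*(b) Let $\phi$ be positive, continuous and nonincreasing, and suppose that $x\phi(x)$ is not nondecreasing. Then there exist $\bar x>0$ and $\bar\rho>\bar x\phi(\bar x)$ with the following property. Consider one team with $\lfloor n\bar x\rfloor$ agents, load $n\bar\rho$ and speed $\phi(B/n)$. As $n\to\infty$, the long-run value of $TH_1/(n\mu_1)$ tends to $\bar\rho$ if there is no waiting room, and to $\bar x\phi(\bar x)$ if callers wait indefinitely.*

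## 6 Staffing a Call Center

This section returns to pure processor sharing and considers an overloaded center, where staffing decides which calls are lost.

### 6.1 The Case with No Borderline Team

In Proposition 3(a), team 1 lies exactly between carrying its load and being rationed. When no team is in this position, the law is more accurate. Write the staffing vector as $S_k=\lceil n\sigma_k\rceil$ with $\sigma_k>0$. When $\sum_k\rho_k>1$, any vector of proportions can be scaled so that

$$\sum_k\min(\rho_k,\sigma_k)=1. \tag{5}$$

**Proposition 4** *Assume pure processor sharing, (A1)–(A3), $\sum_k\rho_k>1$ and (5). Suppose that $\sigma_k\ne\rho_k$ for every $k$. There is a constant $\kappa$, depending only on $\rho$ and $\sigma$, such that for all $n\ge1$,*

$$\limsup_{t\to\infty}\ E\sum_k\Big|\frac{TH_k(t)}{\mu_k}-\min(\rho_k,\sigma_k)\Big|\le\frac\kappa n .$$

### 6.2 A Staffing Rule

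Number the classes so that $w_1\ge\dots\ge w_K$. Suppose that, for some $j$,

$$\sum_{k<j}\rho_k<1<\sum_{k\le j}\rho_k. \tag{6}$$

In an overloaded center, this excludes only the case where a partial sum equals one. Put $g=1-\sum_{k<j}\rho_k$ and $C=\max_kC_k$.

**Algorithm 1**

*Step 1.* Set the scale $n=\sqrt{w_1/C}$.

*Step 2.* Give each class $k<j$ a team of $\lceil2\rho_kn\rceil$ agents.

*Step 3.* Give class $j$ a team of $\lceil gn\rceil$ agents, and leave the remaining classes unstaffed.

**Proposition 5** *(Staffing) Assume pure processor sharing, (A1)–(A3), (6) and $w_1\ge C$. Suppose that the trunks can accommodate the vector $\hat{\mathbf S}$ produced by Algorithm 1. Then*

$$\Pi(\hat{\mathbf S})\ \ge\ \sup_{\mathbf S}\Pi(\mathbf S)-\kappa'\sqrt{w_1C},$$

*where $\kappa'$ depends only on $\rho_1,\dots,\rho_j$.*

The rule overstaffs the valuable classes, so that they are almost never delayed, and lets one marginal class absorb the overload. As revenue grows relative to wages, both the number of agents and the optimality gap are bounded by a multiple of its square root. The same vector has this guarantee for every service distribution and every admissible caller behavior.

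## 7 Concluding Remarks

This paper has shown that, under (1) and (A1)–(A3), the throughputs of a shared-processor call center with large teams are determined to first order by its mean loads and staffing levels. The error bound is explicit and has the best possible order.

The results have limits. The constant 8 is conservative, so the bound is numerically informative only when the effective team size is in the hundreds or more. The gap in Proposition 5 is an upper bound and is not claimed to be the smallest possible. Assumption (A3) excludes patience that is correlated with the service requirement, although Proposition 1 allows it.

Akşin and Harker also asked how to decompose a center whose trunks are shared. Proposition 1 gives an answer when the shared pool is rarely full. When the pool is regularly exhausted, waiting calls of one class block the others, and patience affects throughput at first order. That case remains open, as do time-varying demand and overlapping agent skills.

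## APPENDIX

Two published results are used.

*Erlang's formula* (Sevast'yanov 1957). Consider a loss system with $c$ servers, Poisson arrivals of rate $\lambda$, independent and identically distributed holding times, and finite offered load $a$. The number of calls accepted by time $x$, divided by $x$, converges almost surely to $\lambda(1-\mathrm{Erl}(c,a))$.

*Random time change* (Brémaud 1981, Chapter II). Let a point process have $\mathcal F_t$-intensity $\lambda\psi(t)$, and let $\tau(t)=\int_0^t\psi(u)\,du$ tend to infinity. On the clock $\tau$, the process is Poisson with rate $\lambda$ and is independent of $\mathcal F_0$.

### Proof of Lemma 1

Consider only the classes in $U$. Let call $i$ arrive at time $t_i$ with requirement $\xi_i$. Let $Z_k(u)$ count all offered class $k$ calls, blocked or not, with $t_i\le u<t_i+\xi_i/r$. Say that a call is *overdue* at time $u$ if it is present and $u\ge t_i+\xi_i/r$. Let $D_k(u)$ count the overdue class $k$ calls. Then $N_k(u)\le Z_k(u)+D_k(u)$.

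Raising one coordinate by one raises $F$ by an amount in $[0,1]$. Therefore

$$F(N(u))\le F(Z(u))+\sum_{k\in U}D_k(u). \tag{7}$$

Let $J_i$ be the part of $[0,t]$ during which call $i$ is present. If it is nonempty, it is an interval starting at $t_i$. Let $\phi_i(u)$ be the rate at which the call receives work, which is zero on hold. Since $\int_{J_i}\phi_i\le\xi_i$, the time for which the call is overdue in $[0,t]$ is

$$(|J_i|-\xi_i/r)^+\le\int_{J_i}(1-\phi_i(u)/r)^+\,du .$$

Let $Q=N(U)-b(U)$ be the number of calls on hold. Summing over calls and using $b(U)\le B$ gives

$$\sum_{k\in U}\langle D_k\rangle_t\le\big\langle Q+B(1-\phi(B)/r)^+\big\rangle_t . \tag{8}$$

Class $k$ has calls on hold only when $b_k=S_k\ge c_k$. Replacing $b$ by $N$ therefore raises both arguments of the maximum in $F$ by exactly $Q$, so that $F(N)=F(b)+Q$. Combining this with (7) and (8), the terms in $Q$ cancel. On every sample path,

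$$\big\langle F(b)-B(1-\phi(B)/r)^+\big\rangle_t\le\langle F(Z(\cdot))\rangle_t .$$

For each $u$, the variables $Z_k(u)$ are independent and Poisson, with means at most $\rho_k/r$. Take expectations, use the monotonicity of $F$, and bound the maximum by the sum of the positive parts of its arguments. □

### Proof of Proposition 1

By (1), $\phi(B)\ge r$ when $B\le\theta$, and $B\phi(B)\ge\theta r$ when $B>\theta$. This proves (2).

Apply Lemma 1 with $c_k=S_k-\delta$ and $c_0=m-\delta$. Note that $b(U)-m\ge B-\theta$. If $b(U)\ge m$, then $F(b)\ge(B-\theta)^++\delta$, and by (2) the integrand is at least $\delta$. If $b(U)<m$, then $B<\theta$ and the integrand equals $F(b)$. This is nonnegative, and it is at least $\delta$ when a team in $U$ is full. The integrand is thus at least $\delta1_{\mathcal E}$ in all cases. □

### Proof of Lemma 2

Label $c$ agents of team $k$ as *preferred*, and give an arriving call to a preferred agent whenever one is free. This is only bookkeeping, since the agents are interchangeable. Let $M(t)$ be the number of calls they answer by time $t$.

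By (A3), the law of the center is unchanged if requirements are drawn when calls are answered. Accordingly, let the $n$th call answered by a preferred agent have requirement $\xi^{(n)}$. Here $(\xi^{(n)})$ is an independent and identically distributed sequence, drawn at time zero independently of the arrivals and included in $\mathcal F_0$.

By (A2), at most $c$ of these calls are unfinished at time $t$. The work done by the preferred agents therefore differs from $\sum_{n\le M(t)}\xi^{(n)}$ by at most $c\max_{n\le M(t)}\xi^{(n)}$. Now $M(t)$ is at most the number of arrivals, which is almost surely $O(t)$. The strong law gives, almost surely,

$$\text{work done by the preferred agents in }[0,t]=M(t)/\mu_k+o(t). \tag{9}$$

Taking $c=S_k$ proves the almost sure statement in (a). Convergence in mean follows because $X_k(t)$ is bounded and $TH_k(t)$ is at most the empirical arrival rate, which converges in mean.

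For (b), put

$$\psi(t)=\min\{1,\phi(B(t-))/r\},\qquad\tau(t)=\int_0^t\psi(u)\,du .$$

Since $B$ is bounded, $\psi$ is bounded away from zero. Using independent uniform variables, mark a class $k$ arrival at time $t$ with probability $\psi(t)$. The marked arrivals have intensity $\lambda_k\psi(t)$. On the clock $\tau$ they therefore form a Poisson process of rate $\lambda_k$, independent of $(\xi^{(n)})$. On the same clock, a call in service receives work at rate at least $r$. The $n$th call thus holds its preferred agent for at most $\xi^{(n)}/r$.

Offer the marked arrivals, on the clock $\tau$, to an auxiliary loss system with $c$ servers. Let its $n$th accepted call arrive at $t_n'$ and hold a server during $[t'_n,t'_n+\xi^{(n)}/r]$. This is an Erlang loss system with offered load $\rho_k/r$. Let $t_n$ be the time, on the same clock, at which the preferred agents answer their $n$th call.

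It will be shown by induction that $t_n\le t_n'$. Suppose that this holds for all indices below $n$, but that $t_n>t_n'$. Any call that is with a preferred agent just before $t'_n$ has an index $i<n$, and

$$t_i'+\xi^{(i)}/r\ \ge\ t_i+\xi^{(i)}/r\ \ge\ t_n' .$$

So call $i$ of the auxiliary system is still in service at $t_n'$. That system accepts a call at $t_n'$, so there are fewer than $c$ such indices. The marked arrival at $t_n'$ therefore finds a preferred agent free, and by (A1) it is answered. It is not one of the first $n-1$ answered calls, since $t_i\le t_i'<t_n'$ for $i<n$. Hence $t_n\le t_n'$, a contradiction.

Erlang's formula now gives $M(t)\ge\lambda_k(1-\mathrm{Erl}(c,\rho_k/r))\,\tau(t)-o(t)$. At most $\min(b_k,c)$ preferred agents are busy at any time, and $r\tau(t)=t\langle\min(r,\phi(B))\rangle_t$. Together with (9), this proves (b). □

### Proof of Proposition 2

By Lemma 2(a), it suffices to prove the bound with $X_k(t)$ in place of $TH_k(t)/\mu_k$. One has

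$$\sum_k|X_k-y_k^*|=2\sum_k(y_k^*-X_k)^++\Big(\sum_kX_k-Y^*\Big). \tag{10}$$

Steps 1 and 2 bound the first term, and Step 3 bounds the second.

*Step 1: Shortfall in terms of speed.* Expanding the power under the integral and using $\log(1+z)\ge z-z^2/2$ gives

$$\frac1{\mathrm{Erl}(S_k,S_k)}=\int_0^\infty e^{-x}(1+x/S_k)^{S_k}\,dx\ge\int_0^\infty e^{-x^2/(2S_k)}\,dx=\sqrt{\pi S_k/2}.$$

Put $\varepsilon_k=\mathrm{Erl}(S_k,S_k)$. Lemma 2(b), with $c=S_k$ and $r=\rho_k/S_k$, yields

$$X_k(t)\ge(1-\varepsilon_k)\,\langle\min(\rho_k,S_k\phi(B))\rangle_t-o(1).$$

At any given time, the differences $y_k^*-\min(\rho_k,S_k\phi(B))$ are either all nonnegative or all nonpositive. Their positive parts therefore sum to $(Y^*-Y(\phi(B)))^+$. By the Cauchy–Schwarz inequality and (4), $\sum_ky_k^*/\sqrt{S_k}\le Y^*/\sqrt s$. Hence, almost surely,

$$\sum_k(y_k^*-X_k(t))^+\le\sqrt{\frac2\pi}\,\frac{Y^*}{\sqrt s}+\big\langle(Y^*-Y(\phi(B)))^+\big\rangle_t+o(1). \tag{11}$$

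*Step 2: The processor is rarely slow.* Fix $\eta\in(0,1)$, and choose $r\in(0,r^*)$ with $Y(r)=(1-\eta)Y^*$. Put $\theta=Y^*/r$ and $a_k=\rho_k/r$. By (1),

$$\phi(B)\ge\min(r^*,Y^*/B)\ge r\min(1,\theta/B).$$

So (2) holds for this pair $(r,\theta)$, and $Y(\phi(B))<(1-\eta)Y^*$ implies $B>\theta$.

Let $U=\{k:a_k\le(1-\eta/4)S_k\}$. Since $\sum_k\min(a_k,S_k)=(1-\eta)\theta$,

$$a(U)+S(U^c)\le\frac{(1-\eta)\theta}{1-\eta/4}\le(1-3\eta/4)\,\theta . \tag{12}$$

For $k\in U$ one has $y_k^*=\rho_k=ra_k$. Because $Y(r)<Y(r^*)$, some class $j$ has $rS_j<\rho_j$. This class lies outside $U$ and satisfies $y_j^*\ge rS_j$. It follows from (4) that

$$1+\sum_{k\in U}\frac{a_k}{S_k}\le\frac1r\sum_k\frac{y_k^*}{S_k}=\frac\theta s . \tag{13}$$

Apply Lemma 1 with $c_k=S_k$ and $c_0=\theta-S(U^c)-\delta$, where $\delta=\eta\theta/2$. Then $F(b)\ge(B-\theta+\delta)^+$. By (2), the integrand is at least $\delta1_{\{B\ge\theta\}}$.

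For a Poisson variable $Z$ with mean $a$ and any $h>0$, the inequality $(z-h)^+\le z^2/(4h)$ gives $E(Z-a-h)^+\le a/(4h)$. Here $S_k-a_k\ge\eta S_k/4$ for $k\in U$. By (12), $c_0-a(U)\ge\eta\theta/4$ and $a(U)\le\theta$. The right side of Lemma 1 is therefore at most

$$\sum_{k\in U}\frac{a_k}{\eta S_k}+\frac1\eta\le\frac{\theta}{\eta s},$$

where (13) was used. Dividing by $\delta$ gives, for every $t$,

$$E\big\langle1_{\{Y(\phi(B))<(1-\eta)Y^*\}}\big\rangle_t\le\frac2{\eta^2s}.$$

Integrating over $\eta$,

$$E\big\langle(Y^*-Y(\phi(B)))^+\big\rangle_t\le Y^*\int_0^1\min\Big(1,\frac2{\eta^2s}\Big)d\eta\le\frac{2\sqrt2\,Y^*}{\sqrt s}. \tag{14}$$

*Step 3: Total output is not much above $Y^*$.* Now put $a_k=\rho_k/r^*$ and $U=\{k:a_k\le S_k\}$. If $U$ contains every class, then $Y^*=\sum_k\rho_k$. In that case $E\sum_kX_k(t)\le Y^*$, because the work delivered cannot exceed the work offered.

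Otherwise, some class has $y_j^*=r^*S_j$. As in (13), the sum $A=\sum_{k\in U}a_k/S_k$ then satisfies $1+A\le\theta^*/s$. Also $a(U)+S(U^c)=\theta^*$.

Apply Lemma 1 with $r=r^*$, $c_k=S_k$ and $c_0=a(U)$. Then $F(b)\ge(B-\theta^*)^+$. The integrand is at least $(B\phi(B)-Y^*)/r^*$. For $B>\theta^*$ this follows by substitution, since $\phi(B)\le r^*$. For $B\le\theta^*$ the integrand is nonnegative and $B\phi(B)\le Y^*$.

A Poisson variable with mean $a$ satisfies $E(Z-a)^+\le\sqrt a/2$. Moreover, $E(Z-S_k)^+$ is convex in $a$, since its derivative is $P(Z\ge S_k)$, and it vanishes at $a=0$. Hence $E(Z_k-S_k)^+\le a_k/(2\sqrt{S_k})$ for $k\in U$. By the Cauchy–Schwarz inequality, the right side of Lemma 1 is at most

$$\tfrac12\sqrt{a(U)}\,(\sqrt A+1)\le\tfrac12\sqrt{\theta^*}\sqrt{2(1+A)}\le\frac{\theta^*}{\sqrt{2s}} .$$

Since $\sum_kX_k(t)=\langle B\phi(B)\rangle_t$, it follows in both cases that

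$$E\sum_kX_k(t)-Y^*\le\frac{Y^*}{\sqrt{2s}}. \tag{15}$$

Finally, take expectations in (11). All averages are bounded, so the $o(1)$ term vanishes in mean. Substituting (11), (14) and (15) into (10) gives the constant

$$2\big(\sqrt{2/\pi}+2\sqrt2\big)+1/\sqrt2<8 .\qquad□$$

### Proof of Proposition 3

(a) Whenever team 1 is full, it receives at least half of the processor, so it completes calls at rate at least $\mu_1/2=\lambda_1$. With patient callers, its queue is dominated by a critically loaded $M/M/1$ queue and is $o(t)$. Thus $TH_1/\mu_1\to1/2$.

With no waiting room, detailed balance gives stationary probabilities proportional to $\binom{n_1+n_2}{n_1}\rho_1^{n_1}\rho_2^{n_2}$ on $\{0,\dots,s\}^2$. As $\rho_2\to\infty$, the blocking probability of class 1 tends to

$$\frac{\binom{2s}{s}2^{-s}}{\sum_{i=0}^s\binom{s+i}{i}2^{-i}}=\binom{2s}{s}4^{-s}\ge\frac1{2\sqrt s}.$$

The denominator equals $2^s$, because a fair coin produces $s+1$ heads before $s+1$ tails with probability one half. Multiplying by $\rho_1=1/2$ gives a limiting shortfall of at least $1/(4\sqrt s)$, which proves the claim.

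(b) Write $\Phi(x)=x\phi(x)$. By continuity, there are $0<x_1<\bar x$ with $\Phi(x)>\Phi(\bar x)$ on $[x_1,\bar x)$. Choose $\bar\rho>\Phi(\bar x)$ close enough to $\Phi(\bar x)$ that

$$H=\int_{x_1}^{\bar x}\log(\bar\rho/\Phi(x))\,dx<0 .$$

The number of calls present is a birth and death process. Its birth rate is $n\mu_1\bar\rho$, and its death rate is $n\mu_1\Phi(i/n)$ when $i$ agents are busy.

With no waiting room, the stationary probability of state $\lfloor n\bar x\rfloor$ is $e^{nH+o(n)}$ times that of state $\lfloor nx_1\rfloor$. The blocking probability therefore tends to zero, which gives the first limit.

With patient callers and $n$ large, the birth rate exceeds the death rate of a full team. The process is then transient, and eventually all agents remain busy. The long-run value of $TH_1/(n\mu_1)$ is $\Phi(\lfloor n\bar x\rfloor/n)$, which tends to $\Phi(\bar x)$. □

### Proof of Proposition 4

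The error never exceeds 2, so it suffices to treat large $n$. Constants in $O(\cdot)$ depend only on $\rho$ and $\sigma$, and $o(1)$ refers to $t\to\infty$.

Let $U=\{k:\sigma_k>\rho_k\}$. By (5), $\rho(U)+\sigma(U^c)=1$. The set $U^c$ is nonempty because $\sum_k\rho_k>1$. Choose $\gamma>1$ such that $\sigma_k\ge\gamma^2\rho_k$ on $U$ and $\rho_k\ge\gamma^2\sigma_k$ on $U^c$. Note that $X_k(t)\le\rho_k+o(1)$ almost surely, for every $k$.

*Classes in $U$.* Apply Proposition 1 with $\theta=\gamma n$, $m=\theta-S(U^c)$ and $\delta=1$. Then $EZ_k=\gamma n\rho_k$, so that

$$S_k-EZ_k\ge(\gamma^2-\gamma)\rho_kn,\qquad m-EZ(U)\ge(\gamma-1)\,n\,\sigma(U^c)-K .$$

Poisson tail bounds show that $E\langle1_{\mathcal E}\rangle_t$ is exponentially small in $n$, uniformly in $t$. A class $k$ call that arrives outside $\mathcal E$ is answered. The expected number of such calls in $[0,t]$ is $\lambda_kt(1-E\langle1_{\mathcal E}\rangle_t)$. Lemma 2(a) and the bound $X_k\le\rho_k+o(1)$ now give

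$$\limsup_tE(\rho_k-X_k(t))^+=O(1/n),\qquad k\in U. \tag{16}$$

*The processor is rarely lightly occupied.* Choose $\beta\in(1,\gamma)$ with $\gamma\sigma(U^c)+\rho(U)/\beta>1$. Put $n_0=n/\gamma$. Let $c_k=\lfloor\rho_kn_0/\beta\rfloor$ for $k\in U$ and $c_k=S_k$ for $k\notin U$, and let $n_1=\sum_kc_k$. There is an $\varepsilon>0$ such that, for large $n$,

$$n_0\ge1,\qquad1\le c_k\le S_k,\qquad\rho_kn_0\ge\beta c_k,\qquad n_1\ge(1+\varepsilon)n_0 .$$

In the Erlang distribution with $c$ servers and load $a\ge\beta c$, the probabilities of $i+1$ and $i$ idle servers have ratio $(c-i)/a\le1/\beta$. The mean number of idle servers is therefore at most $d=1/(\beta-1)$. Thus $\ell(c_k,\rho_kn_0)\ge c_k-d$.

Put $h(t)=\langle1/\max(B,n_0)\rangle_t$, so that $h(t)\le1/n_0$. Lemma 2(b) with $r=1/n_0$ gives

$$\langle\min(b_k,c_k)\,\phi(B)\rangle_t\ge(c_k-d)\,h(t)-o(1). \tag{17}$$

Summing over $k$ and using $\sum_k\min(b_k,c_k)\le\min(B,n_1)$,

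$$\Big\langle\frac{n_1}{\max(B,n_0)}-\min(B,n_1)\,\phi(B)\Big\rangle_t\le\frac{Kd}{n_0}+o(1).$$

The integrand is nonnegative, and it is at least $\varepsilon$ when $B\le n_0$. Hence $\langle1_{\{B\le n_0\}}\rangle_t\le O(1/n)+o(1)$.

*Classes outside $U$.* When $B>n_0$,

$$1=B\phi(B)\le b(U)\,\phi(B)+\frac{S(U^c)}{\max(B,n_0)} .$$

Averaging over time gives $1-O(1/n)\le\rho(U)+S(U^c)\,h(t)+o(1)$. Since $1-\rho(U)=\sigma(U^c)$ and $S(U^c)\le n\sigma(U^c)+K$, it follows that

$$h(t)\ge\frac{1-O(1/n)}{n}-o(1).$$

For $k\notin U$, the left side of (17) is $X_k(t)$. Therefore, almost surely,

$$X_k(t)\ge\sigma_k-O(1/n)-o(1). \tag{18}$$

Finally, $\sum_kX_k(t)\le1=\sum_k\min(\rho_k,\sigma_k)$. The total absolute error is thus at most twice the total shortfall. The result follows from (16), (18) and Lemma 2(a). □

### Proof of Proposition 5

For every staffing vector, $EX_k(t)\le\rho_k$ and $\sum_kX_k(t)\le1$. By Lemma 2(a) and the ordering of the $w_k$, long-run revenue is at most

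$$V^*=\sum_{k<j}w_k\rho_k+w_jg .$$

In particular, $\sup_{\mathbf S}\Pi(\mathbf S)\le V^*$.

The vector $\hat{\mathbf S}$ staffs classes $1,\dots,j$, with $\sigma_k=2\rho_k$ for $k<j$ and $\sigma_j=g$. By (6), $0<g<\rho_j$, so the hypotheses of Proposition 4 hold for these classes. Revenue is therefore at least

$$V^*-\kappa w_1/n=V^*-\kappa\sqrt{w_1C}.$$

Since $\sum_k\sigma_k\le2$ and $n\ge1$, wages are at most $C(2n+j)\le(2+j)\sqrt{w_1C}$. The result follows with $\kappa'=\kappa+2+j$. □
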